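\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Penultimate analysis of the conditional extremes model\\ through conditional quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional extremes model rests on a limit that can be approached very slowly, the Gaussian copula being the standard example. \citet{LDT} derived penultimate normings for this copula by a sequence of perturbation arguments. We give a shorter proof, in which one expansion of the conditional quantile function yields the location, the scale, the residual distribution and uniform convergence rates. The proof also shows that three assertions in their theorem are false as printed, and corrects them. The corrected theorem has faster rates. At return period $n$, penultimate norming lowers the error from order $\log\log n/\sqrt{\log n}$ to order $1/\sqrt{\log n}$, which no norming can improve, and a shifted lognormal residual distribution leaves a remainder $O(1/\log n)$. Their two logistic examples are treated together through one identity.
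\end{abstract}

\section{Introduction}

Assessing the risk of simultaneous floods, pollution episodes or financial losses requires a description of one variable when another is extreme. Let $(X,Y)$ have standard Laplace margins, as recommended by \citet{KPT}. The model of \citet{HT} is based on the existence of functions $a(\cdot)$ and $b(\cdot)>0$ and a non-degenerate distribution function $H$ for which
\begin{equation}\label{eq:limit}
 \Pr\{Y\le a(x)+b(x)z\mid X=x\}\to H(z),\qquad x\to\infty.
\end{equation}
In applications one uses the ultimate normings $a_0(x)=\alpha x$ and $b_0(x)=x^\beta$, and treats \eqref{eq:limit} as an equality above a threshold. \citet{LDT}, henceforth LDT, asked how much of the resulting error is removed by penultimate normings $a_1$, $b_1$ and by a residual distribution $H_x$ that varies with $x$. Their main result, Theorem~4.1, concerns the Gaussian copula.

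Their proof takes the first-order result from \citet{HT} and works from the Laplace scale back to the normal scale. A trial norming is inserted into an expansion of the normal quantile function, and the resulting square roots, logarithms and quotients are expanded again. Three separate calculations then give $a_1$, $b_1$ and $H_x$.

Our contribution is a proof that runs in the opposite direction. Conditional quantiles are linear on the normal scale, and the map to the Laplace scale is a square plus a logarithm, up to a small error. It is therefore enough to multiply out one square. This gives a quadratic polynomial whose constant term contains $a_1$, whose linear coefficient is $b_1$, and whose quadratic term determines the shape of $H_x$. There are no trial normings, and the only outside result used is Mills' ratio.

The theorem cannot be proved exactly as LDT print it. A sign in $a_1$ is wrong for negative correlation; the penultimate norming does improve the rate, contrary to their statement; and their $H_x$ does not achieve the remainder claimed for it. We establish these three facts, prove the other assertions unchanged, and obtain their remainder bound, and a smaller one, for corrected choices of $H_x$.

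Section~\ref{sec:earlier} describes earlier work and Section~\ref{sec:frame} sets up the notation. The results are stated in Section~\ref{sec:examples} and proved in the Appendix. Section~\ref{sec:model} draws the consequences for modelling.

\section{Earlier penultimate analyses}\label{sec:earlier}

Penultimate approximation began with the observation of \citet{FT} that normal maxima are better fitted by an extreme value distribution with a small negative shape parameter than by their Gumbel limit; see \citet{Cohen} and \citet{Gomes} for quantitative versions. \citet{Hall} showed that the best rate of convergence to the Gumbel limit is $1/\log n$, and attained it with norming constants defined implicitly. Our decision to keep the normal score of $x$ unexpanded until the last step is in the same spirit. Expanding quantiles rather than probabilities is an old device, found in \citet{CF} and in the theory of second-order regular variation \citep{dHS}.

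For conditional extremes, the first-order limits for the three copulas below are due to \citet{HT}, and \citet{PT} study inverted max-stable distributions in general. The regression representation of a normal pair, from which we start, is used for first-order conditional limits by \citet[\S6.1]{HR}. The second-order normings are due to LDT; see also \citet{Lugrin}. A later article by \citet{LTD} reports that sub-asymptotic extensions can improve convergence rates for some copulas. We have not compared our statements with the full text of that article, and the corrections and equation numbers given here refer only to the 2019 preprint.

\section{Sub-asymptotic conditional quantiles}\label{sec:frame}

Let $h$ be the density of $H$, and put
\[
 G_{j,x}(z)=\Pr\{Y\le a_j(x)+b_j(x)z\mid X=x\},\qquad j=0,1.
\]
The three errors studied by LDT are $G_{0,x}-H$, $G_{1,x}-H$ and the subasymptotic remainder $G_{1,x}-H_x$. The rate of an error is the order of its largest absolute value over $x>u$, expressed through the return period $n=1/\Pr(X>u)$. As $u=\log(n/2)$, an error $O(x^{-c})$ has rate $O\{(\log n)^{-c}\}$.

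We index the conditional quantiles $Q_x(t)$ of $Y$ by those of $H$, so that
\begin{equation}\label{eq:Q}
 \Pr\{Y\le Q_x(t)\mid X=x\}=H(t).
\end{equation}
LDT call $a_1$ and $b_1$ penultimate when
\begin{equation}\label{eq:penult}
 a(x)-a_0(x)\sim a_1(x)-a_0(x),\qquad b(x)-b_0(x)\sim b_1(x)-b_0(x).
\end{equation}
Since \eqref{eq:limit} determines $a$ and $b$ only up to $o(b)$, this requires a choice of $a$ and $b$. In the Gaussian case we take the conditional median and half-spread,
\begin{equation}\label{eq:ab}
 a(x)=Q_x(0),\qquad b(x)=\{Q_x(1)-Q_x(-1)\}/2.
\end{equation}

Two elementary facts describe a change of norming. First, if $H$ is normal, then Taylor's formula gives, as $\eta,\mu\to0$,
\begin{equation}\label{eq:affine}
 H\{(1+\eta)z+\mu\}=H(z)+(\eta z+\mu)h(z)+O(\eta^2+\mu^2).
\end{equation}
This is uniform in $z\in\mathbb R$, because the remainder involves $h'$ at a point of modulus at least $|z|/2-1$.

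Second, suppose that $0<\varepsilon_x\to0$ and that
\begin{equation}\label{eq:form}
 G_{1,x}(z)=H(z)-\varepsilon_xP(z)h(z)+o(\varepsilon_x)
\end{equation}
locally uniformly on an open interval $I$ on which $P$ and $h>0$ are continuous. \emph{If $P$ is not affine, then no norming has error $o(\varepsilon_x)$ at every point of $I$.} Indeed, another norming replaces $z$ by an affine function $z_x$ of $z$. If $G_{1,x}(z_x)=H(z)+o(\varepsilon_x)$, then $z_x\to z$ by monotonicity, and \eqref{eq:form} gives $(z_x-z)/\varepsilon_x\to P(z)$. But a pointwise limit of affine functions is affine.

\section{Examples}\label{sec:examples}

The theorems are numbered as in LDT. Limits are taken as $x\to\infty$, and implied constants may depend on the parameter of the copula.

\subsection{Gaussian distribution}

Let $(X,Y)$ be obtained by transforming to Laplace margins a standard normal pair $(V,W)$ with correlation $\rho$, where $0<|\rho|<1$. Write
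\[
 \alpha=\sign(\rho)\rho^2,\qquad
 \kappa=\sign(\rho)\left\{\log|\rho|+\frac{1-\rho^2}{2}\log\pi\right\},\qquad
 P(z)=\kappa+\frac{z^2}{4\alpha}.
\]

\begin{theorem}\label{thm:gauss}
For the Gaussian copula, the limit $H$ is $\mathcal N\{0,2\rho^2(1-\rho^2)\}$, and the ultimate and penultimate normings, in the sense of \eqref{eq:penult} and \eqref{eq:ab}, are
\begin{equation}\label{eq:normings}
\begin{aligned}
 a_0(x)&=\alpha x,& b_0(x)&=x^{1/2},\\
 a_1(x)&=\alpha x+\sign(\rho)\frac{1-\rho^2}{2}\log x,\qquad& b_1(x)&=x^{1/2-1/(4x)}.
\end{aligned}
\end{equation}
Let $H_x$ be the shifted lognormal distribution function
\begin{equation}\label{eq:Hx}
 H_x(z)=H\left\{\frac{\log(1+\xi_xz)_+}{\xi_x}-\frac{\kappa}{\sqrt x}\right\},\qquad \xi_x=\frac1{2\alpha\sqrt x},
\end{equation}
where $y_+=\max(y,0)$ and $\log0=-\infty$. Then, uniformly in $z\in\mathbb R$,
\begin{align}
 G_{0,x}(z)&=H(z)-\sign(\rho)\frac{(1-\rho^2)\log x}{2\sqrt x}\,h(z)+O(x^{-1/2}),\label{eq:G0}\\
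 G_{1,x}(z)&=H(z)-x^{-1/2}P(z)h(z)+O(x^{-1}),\label{eq:G1}\\
 G_{1,x}(z)&=H_x(z)+O(x^{-1}).\label{eq:G2}
\end{align}
Thus convergence to $H$ has exact rate $\log\log n/\sqrt{\log n}$ under the ultimate norming and $1/\sqrt{\log n}$ under the penultimate norming. No norming gives a faster rate than the latter. The subasymptotic remainder is $O(1/\log n)$.
\end{theorem}

The functions $a_0$, $b_0$, $b_1$ and $H$, the ultimate rate, and $a_1$ for $\rho>0$, are those of LDT. The three differences from their statement are all forced, as \eqref{eq:affine} and \eqref{eq:G1} show.

\begin{enumerate}
\item LDT omit $\sign(\rho)$ from the logarithmic term of $a_1$. For $\rho<0$ this adds $(1-\rho^2)\log x$ to the location, and the error becomes $(1-\rho^2)h(z)x^{-1/2}\log x+O(x^{-1/2})$. That is asymptotically twice the error in \eqref{eq:G0}.

\item LDT state that penultimate norming does not improve the rate. Their upper bound is valid, but \eqref{eq:G1} improves it by a factor $\log\log n$.

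\item LDT use the normal distribution $H\{z/(1+\eta_x)\}$, with $\eta_x=\log x/(2\sqrt{2\rho^2x})$, as the penultimate distribution, and claim a remainder $O(1/\sqrt{\log n})$. For any $\eta_x\to0$,
\[
 G_{1,x}(z)-H\{z/(1+\eta_x)\}=\eta_x\,z\,h(z)+O(\eta_x^2+x^{-1/2}).
\]
At any $z\ne0$, therefore, the claimed bound holds if and only if $\eta_x=O(x^{-1/2})$, which excludes the printed value. The cause appears to be a stray square root: the second term of their (A.7) has relative size $\log x/\{2(2\rho^2x)\}$, but is carried into (A.9) as $\log x/(2\sqrt{2\rho^2x})$. With the square root removed from $\eta_x$, or simply with $\eta_x=0$, their bound holds uniformly in $z$.
\end{enumerate}

As an illustration, take $\rho=1/2$ and $V=6$, so that $x\approx20.04$. The conditional median of $Y$ corresponds to $W=3$ and equals $5.91$, whereas $a_0(x)=5.01$, $a_1(x)=6.14$ and $a_1(x)+\kappa=5.87$, all to two decimal places.

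\subsection{Inverted logistic distribution}

For $0<\gamma<1$, let $(E_1,E_2)$ be unit exponential variables with
\begin{equation}\label{eq:E}
 \Pr(E_1>s,\,E_2>t)=\exp\{-(s^{1/\gamma}+t^{1/\gamma})^\gamma\},\qquad s,t>0.
\end{equation}
We leave aside $\gamma=1$, which is independence. If $F_{\rm L}$ denotes the Laplace distribution function, the inverted logistic pair is defined by $1-F_{\rm L}(X)=e^{-E_1}$ and $1-F_{\rm L}(Y)=e^{-E_2}$.

\begin{theorem}\label{thm:inv}
For the inverted logistic copula, take $a_0=0$, $a_1=-\log2$ and $b_0(x)=b_1(x)=x^{1-\gamma}$. The limit is $H(z)=1-\exp(-\gamma z^{1/\gamma})$, $z>0$. Locally uniformly in $z>0$ we have $G_{1,x}(z)=H_x(z)+O(x^{-2})$, where
\begin{equation}\label{eq:invHx}
 -\log\{1-H_x(z)\}=\gamma z^{1/\gamma}+\frac{(1-\gamma)(1-\log2)}{x}z^{1/\gamma}-\frac{\gamma(1-\gamma)}{2x}z^{2/\gamma}.
\end{equation}
This function increases on $[0,z_x^H]$, where $z_x^H=\{x/(1-\gamma)+(1-\log2)/\gamma\}^\gamma$, and
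\[
 1-H_x(z_x^H)\sim(2/e)\exp\{-\gamma x/(2-2\gamma)\}.
\]
On compact intervals of positive $z$, convergence to $H$ has rate $(\log n)^{\gamma-1}$ under the ultimate norming and $1/\log n$ under the penultimate norming, and no norming improves the latter. The subasymptotic remainder is $O\{(\log n)^{-2}\}$.
\end{theorem}

LDT give \eqref{eq:invHx} for $\gamma<2/3$. The theorem shows that it applies for every $\gamma$, with a remainder smaller than each of those they state, so the term in $x^{3\gamma-3}$ in their other two cases should be absent. Their statement also interchanges the ultimate and penultimate rates and omits the factor $2/e$.

\subsection{Logistic distribution}

The logistic pair is obtained from the same variables \eqref{eq:E} by setting $F_{\rm L}(X)=e^{-E_1}$ and $F_{\rm L}(Y)=e^{-E_2}$.

\begin{theorem}\label{thm:log}
For the logistic copula, the normings $a_0(x)=x$ and $b_0(x)=1$ give convergence to $H(z)=(1+e^{-z/\gamma})^{\gamma-1}$ at rate $O(1/n)$, locally uniformly in $z$. No norming improves this rate, so one may take $a_1=a_0$ and $b_1=b_0$.
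\end{theorem}

\section{Penultimate model form}\label{sec:model}

These results support the proposal of LDT to enlarge the family of norming functions. In both asymptotically independent examples, a constant or logarithmic term in the location already gives the best rate that any norming can achieve. The Gaussian scale correction matters less: by \eqref{eq:affine} and \eqref{eq:G1}, the pair $(a_1,b_0)$ also has error $O(x^{-1/2})$.

A further gain requires a change of shape. The family \eqref{eq:Hx}, which up to notation is the lognormal as parametrised by \citet{HW}, is obtained from the normal by the map $z\mapsto\xi^{-1}\log(1+\xi z)$. The same map produces the generalised extreme value family from the Gumbel distribution. As for normal maxima, a small shape parameter $\xi_x$ reduces an error of order $|\xi_x|$ to $O(\xi_x^2)$.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:gauss}}

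Replacing $Y$ by $-Y$ changes the signs of $\rho$, $\alpha$, $\kappa$, $a_0$ and $a_1$ and reflects all the distributions in the theorem, so we may assume that $\rho>0$.

\paragraph{The quantiles.}
We have $X=T(V/\sqrt2)$ and $Y=T(W/\sqrt2)$, where $T$ is the odd increasing function with $T(w)=-\log[2\{1-\Phi(\sqrt2\,w)\}]$ for $w\ge0$. Mills' ratio, $1-\Phi(v)=v^{-1}\varphi(v)\{1+O(v^{-2})\}$, gives
\begin{equation}\label{eq:mills}
 T(w)=w^2+\log(\sqrt\pi\,w)+O(w^{-2}),\qquad w\to\infty.
\end{equation}
Define $s$ by $T(s)=x$. Then $s^2\sim x$, hence $s^2=x-\frac12\log x+O(1)$, and so
\begin{equation}\label{eq:s}
 \log s=\frac{\log x}{2}-\frac{\log x}{4x}+O(x^{-1}),\qquad\text{that is,}\qquad s=b_1(x)+O(x^{-1/2}).
\end{equation}
Given $X=x$, the variable $W/\sqrt2$ is normal with mean $\rho s$ and variance $(1-\rho^2)/2$, so it is distributed as $\rho s+Z/(2\rho)$ with $Z\sim H$. Therefore $Q_x(t)=T\{\rho s+t/(2\rho)\}$ exactly. Subtracting $\rho^2x=\rho^2T(s)$ and using \eqref{eq:mills}, we get, uniformly for $|t|\le\log x$,
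\[
 Q_x(t)-\rho^2x=st+\frac{t^2}{4\rho^2}+\log\rho+(1-\rho^2)\log(\sqrt\pi\,s)+O\left(\frac{1+|t|}{s}\right).
\]
By \eqref{eq:s}, this says that
\begin{equation}\label{eq:key}
 Q_x(t)=a_1(x)+b_1(x)\,t+P(t)+O\left(\frac{1+|t|}{\sqrt x}\right).
\end{equation}

\paragraph{The normings.}
Putting $t=0,\pm1$ in \eqref{eq:key} gives $a=a_1+O(1)$ and $b=b_1+O(x^{-1/2})$. Since $a_1-a_0\to\infty$ and $b_1-b_0\sim-\log x/(4\sqrt x)$, relations \eqref{eq:penult} follow.

\paragraph{The distributions.}
Let $z=\{Q_x(t)-a_1(x)\}/b_1(x)$, so that $G_{1,x}(z)=H(t)$ by \eqref{eq:Q}. For $|t|\le\log x$, equation \eqref{eq:key} gives $z=t+x^{-1/2}P(t)+O\{(1+t^2)/x\}=t+o(1)$. Thus $z$ runs over an interval with endpoints $\pm\log x+o(1)$, on which
\begin{equation}\label{eq:t}
 t=z-x^{-1/2}P(z)+O\{(1+|z|^3)/x\}.
\end{equation}
Taylor's formula for $H(t)$ about $z$ now gives \eqref{eq:G1} uniformly on this interval, because the decay of $h$ and $h'$ absorbs the powers of $z$. At and beyond the two endpoints, $H-x^{-1/2}Ph$ is within $O(x^{-1})$ of $0$ and $1$ respectively. As $G_{1,x}$ is a distribution function, \eqref{eq:G1} extends to all $z$ by monotonicity.

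The argument of $H$ in \eqref{eq:Hx} also has the expansion \eqref{eq:t}. The same reasoning shows that $H_x$ satisfies \eqref{eq:G1}, which proves \eqref{eq:G2}.

Finally, $G_{0,x}(z)=G_{1,x}\{(1+\eta)z+\mu\}=H\{(1+\eta)z+\mu\}+O(x^{-1/2})$, where
\[
 \eta=\frac{b_0}{b_1}-1=O\left(\frac{\log x}{x}\right),\qquad
 \mu=\frac{a_0-a_1}{b_1}=-\frac{(1-\rho^2)\log x}{2\sqrt x}+O(x^{-1}),
\]
so \eqref{eq:G0} follows from \eqref{eq:affine}. The rates follow on putting $u=\log(n/2)$. No norming improves on \eqref{eq:G1}, because it has the form \eqref{eq:form} with $P$ not affine. \qed

\subsection{Proof of Theorem~\ref{thm:inv}}

Differentiating \eqref{eq:E} in $s$ and dividing by $-e^{-s}$ gives the identity
\begin{equation}\label{eq:identity}
 -\log\Pr(E_2>t\mid E_1=s)=s\{(1+r)^\gamma-1\}+(1-\gamma)\log(1+r),\qquad r=(t/s)^{1/\gamma}.
\end{equation}
Let $z$ lie in a compact subset of $(0,\infty)$ and put $w=z^{1/\gamma}$. For large $x$ the level $a_1+b_1(x)z$ is positive, so \eqref{eq:identity} equals $-\log\{1-G_{1,x}(z)\}$ when $s=x+\log2$ and $t=x^{1-\gamma}z$. Then
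\[
 sr=w\left(\frac sx\right)^{1-1/\gamma}=w-\frac{(1-\gamma)\log2}{\gamma x}\,w+O(x^{-2}),\qquad r=\frac wx+O(x^{-2}).
\]
The right-hand side of \eqref{eq:identity} is $\gamma sr-\gamma(1-\gamma)sr^2/2+(1-\gamma)r+O(x^{-2})$, which is \eqref{eq:invHx} up to $O(x^{-2})$.

Expression \eqref{eq:invHx} is a concave quadratic in $w$. Its maximum is at $w=(z_x^H)^{1/\gamma}$ and equals $\gamma x/(2-2\gamma)+1-\log2+O(x^{-1})$, which proves the assertions about $z_x^H$.

Since $h(z)=\{1-H(z)\}w/z$, expansion \eqref{eq:form} holds with $\varepsilon_x=1/x$ and
\[
 P(z)=(1-\gamma)z\left(\gamma z^{1/\gamma}/2-1+\log2\right),
\]
which is not affine on any interval. This gives the penultimate rate and its optimality. The ultimate rate follows from
\[
 G_{0,x}(z)=G_{1,x}(z+x^{\gamma-1}\log2)=H(z)+x^{\gamma-1}\{h(z)\log2+o(1)\}. \tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{thm:log}}

Put $p=e^{-x}/2$ and $w=e^{-z/\gamma}$, with $z$ in a compact set. For large $x$, \eqref{eq:identity} equals $-\log G_{0,x}(z)$ when $s=-\log(1-p)$ and $t=-\log(1-pe^{-z})$. Here
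\[
 s=p+O(p^2),\qquad r=w\left\{1+\frac{p(e^{-z}-1)}{2\gamma}\right\}+O(p^2).
\]
Using $h/H=(1-\gamma)w/\{\gamma(1+w)\}$, we obtain $G_{0,x}=H-pPh+O(p^2)$, where
\[
 P(z)=\frac{e^{-z}-1}{2}+\{(1+w)^\gamma-1\}\frac{H(z)}{h(z)}.
\]
As $p=1/n$ at $x=u$, the rate is $O(1/n)$. The second term of $P$ is positive, so $P$ grows at least exponentially as $z\to-\infty$ and is not affine. By the criterion following \eqref{eq:form}, no norming improves the rate. \qed

\end{document}
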